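# The Performative Power of Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performative power measures how far a firm can move the data of its participants. In strategic classification it is largest when every participant receives a separate classifier. We determine how much of this power survives when personalization is restricted. For $n$ participants divided into $k$ segments, the worst-case ratio between fully personalized power and the power of the restricted firm is

$$\Theta\Big(\frac{\log n}{k}+\frac{\log n}{\log(2k\log n)}\Big).$$

In particular, one classifier shared by everybody retains an $\Omega(1/\log n)$ fraction, whatever the cost function, the outcome metric and the current state of the population. We also find the exact order for scalar outcomes and for $\ell_1$ outcomes. To keep a fixed small fraction of its power, a firm needs logarithmically many segments in the first case and polynomially many in the second. Polynomially many segments can be necessary even with Euclidean costs on an unrestricted feature space. When change is measured by what it costs the participant, personalization is worth only a constant factor.

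## 1 Introduction

A regulator who worries about the influence of a digital platform may restrict personalization. The European Digital Services Act, for example, obliges very large platforms to offer a recommender option that does not rely on profiling. How much influence can such a restriction take away?

Hardt, Jagadeesan and Mendler-Dünner [2022] supply a language for this question. They define the *performative power* of a firm as the largest average distance by which its actions can move the data of its participants. In strategic classification, they show that a firm with a separate classifier for each person can move each person to the farthest point that person can afford. They observe that a linear threshold classifier may achieve less. That comparison changes two things at once, since a threshold is both simple and shared. It leaves open what is lost through sharing alone.

The difficulty is that the offers of a shared classifier interfere. A video platform may reward a certain format in order to draw one creator far from her current work. The same format may be an easy option for a second creator, who then ignores the distant format meant for him. If the firm could value the moves of different participants arbitrarily, this interference would cost a factor $n$. Everybody might prefer the same accepted point, while the firm values that choice for only one of them.

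Performative power, however, values all moves by one common metric. We show that this reduces the loss from $n$ to $\log n$, and that the geometry of the metric determines how quickly segmentation recovers the rest.

### 1.1 Our contribution

We study the power $\mathrm P_k$ of a firm that may divide its participants into $k$ segments and deploy one classifier per segment. Thus $\mathrm P_1$ is the power without personalization and $\mathrm P_n$ is the power with full personalization.

Our main result, Theorem 1, gives the worst case of $\mathrm P_n/\mathrm P_k$ up to universal constants, for all $n$ and $k$.

| Outcome metric | Worst case of $\mathrm P_n/\mathrm P_k$ | Segments needed to guarantee $\mathrm P_k\ge\varepsilon\mathrm P_n$ |
|---|---|---|
| scalar | $1+\dfrac{\log n}{k}$ | $\Theta(\varepsilon\log n)$ |
| $\ell_1$ | $\dfrac{\log n}{k}+\sqrt{\dfrac{\log n}{\log 2k}}$ | $n^{\Theta(\varepsilon^2)}$ |
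| arbitrary | $\dfrac{\log n}{k}+\dfrac{\log n}{\log(2k\log n)}$ | $n^{\Theta(\varepsilon)}$ |

The last column is for a fixed, sufficiently small $\varepsilon>0$ and large $n$. The first row is the behavior familiar from price discrimination. The other two rows are our main contribution.

Two further results concern the role of the cost function.

- *Euclidean costs do not remove the need for many segments.* In high dimension, a personalized classifier can rotate a population and a shared classifier cannot. A continuous outcome metric detects the difference (Theorem 6).
- *If the outcome metric equals the cost, personalization is worth a constant factor.* This holds in every metric space (Proposition 7).

### 1.2 Related work

We use the model in Section 4 of Hardt et al. [2022], which builds on strategic classification [Hardt et al., 2016]. Later work measures performative power empirically [Mendler-Dünner et al., 2024]; see also the survey of Hardt and Mendler-Dünner [2023]. Ahmadi et al. [2022] optimize common target levels on a line and note that adding a target can reduce total movement. Collina et al. [2026] separate personalized from anonymous policies in a game between competing providers. We know of no earlier general comparison of $\mathrm P_k$ with $\mathrm P_n$.

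The closest quantitative results are in pricing and assortment optimization. Logarithmic guarantees for a uniform price or a revenue-ordered assortment are classical [Guruswami et al., 2005; Berbeglia and Joret, 2020]. Gallego and Berbeglia [2021] compare a common assortment with a clairvoyant firm, El Housni and Topaloglu [2023] study assortments customized by type, and Jin and Li [2026] study short price lists. When revenue depends only on the item sold, the seller can remove all cheap items at once. That is not possible in our problem, because a point far from one participant is close to another.

Our upper bounds draw on metric embeddings. A *random zero set* contains one given point while staying far from another [Rao, 1999; Arora et al., 2008]. We use random orders as in Calinescu et al. [2005] and Mendel and Naor [2007]. We combine distance scales by the measured descent idea of Krauthgamer et al. [2005], with a local radius similar to that of Mettu and Plaxton [2003]. The $\ell_1$ upper bound invokes a theorem of Chang, Naor and Ren [2024]. The bound for arbitrary metrics is proved from scratch. To make it tight for slowly growing $k$, we also exploit participants who move to targets intended for somebody else.

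## 2 Performative power with limited personalization

Let $\mathcal U$ be a set of $n$ participants and let $\mathcal X$ be a feature space with a metric cost $c$. We scale $c$ so that the surplus from a positive decision is $1$. Participant $u$ has original features $o_u$ and can reach the set

$$\mathcal X(u)=\{x\in\mathcal X: c(o_u,x)\le 1\}.$$

The current features $x(u)$ can be any point of $\mathcal X(u)$, such as the response to an earlier classifier.

We identify a classifier with its acceptance region $A\subseteq\mathcal X$.

**Assumption 1 (Best response).** If $A$ meets $\mathcal X(u)$, then $u$ moves to a cheapest point $x_A(u)$ of $A\cap\mathcal X(u)$. Otherwise $x_A(u)=o_u$.

We admit every region for which these cheapest points exist. Ties are broken by a fixed rule, and all our results hold for every rule. Change is measured by a second metric $\operatorname{dist}$ on $\mathcal X$, and we write

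$$\Delta_u(A)=\operatorname{dist}\big(x(u),x_A(u)\big).$$

**Definition 1 (Power with $k$ segments).**

$$\mathrm P_k=\sup_{A_1,\dots,A_k}\ \frac1n\sum_{u\in\mathcal U}\ \max_{j\le k}\Delta_u(A_j).$$

This is performative power for the action set in which the firm gives each participant one of $k$ immutable labels and classifies by label and features. Giving each participant a one-point acceptance region shows that

$$\mathrm P_n=\frac1n\sum_{u\in\mathcal U}\ \sup_{x\in\mathcal X(u)}\operatorname{dist}(x(u),x),$$

which is Proposition 5 of Hardt et al. [2022]. We assume $0<\mathrm P_n<\infty$.

Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.1 Running example: Three audits of a video platform

Let the participants be creators and let the features describe their channels. An auditor may track a single number $\varphi(x)$, such as video length. This gives a *scalar* metric $|\varphi(x)-\varphi(x')|$. The auditor may track a vector, such as a histogram of topics, which gives an *$\ell_1$ metric* $\|\varphi(x)-\varphi(x')\|_1$. Or the auditor may use an *arbitrary* metric of dissimilarity between channels.

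These examples allow distinct points to be at distance zero, and so do we. Our lower bounds do not depend on this convention.

### 2.2 The value of personalization

For a class of outcome metrics, let $G(n,k)$ be the supremum of $\mathrm P_n/\mathrm P_k$ over all feature spaces, costs and populations of size $n$, with $\operatorname{dist}$ in the class.

**Theorem 1.** *For all $n\ge3$ and $1\le k\le n$,*

$$G_{\mathrm{scalar}}(n,k)\asymp 1+\frac{\log n}{k},$$

$$G_{\ell_1}(n,k)\asymp\frac{\log n}{k}+\sqrt{\frac{\log n}{\log 2k}},$$

$$G_{\mathrm{arbitrary}}(n,k)\asymp\frac{\log n}{k}+\frac{\log n}{\log(2k\log n)}.$$

At $k=1$ all three expressions have order $\log n$. At $k=\lceil\log n\rceil$ their orders are $1$, $\sqrt{\log n/\log\log n}$ and $\log n/\log\log n$. The three audits therefore agree about the worst-case effect of a ban on personalization, and disagree about the effect of a cap on the number of segments.

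Section 3 gives the upper bounds on $G$ and Section 4 gives the lower bounds. All proofs are in Appendix A.

## 3 Steering with few segments

### 3.1 Arbitrary outcome metrics

The general guarantee depends on the diversity of the population, which can be much smaller than its size. Let $N$ be the least number of $\operatorname{dist}$-balls of radius $\mathrm P_n/64$ that cover the current features. Let

$$D=\max_{u}\ \sup_{x\in\mathcal X(u)}\operatorname{dist}(x(u),x)$$

be the largest possible individual change.

**Proposition 2.** *For every $k\ge1$ and every $L\ge\log(8ND/\mathrm P_n)$,*

$$\mathrm P_k\ \gtrsim\ \frac{\min\{k,\ \log(2kL),\ L\}}{L}\ \mathrm P_n.$$

*One can always take $L=\log(8n^2)$.*

The firm picks a distant reachable target for each participant. It groups the targets into random clusters, whose radii adapt to the local density of the population, and accepts each cluster with a small probability.

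Suppose that all clusters very close to a participant are rejected. She may still be able to reach an accepted target at moderate distance, in which case she makes at least a moderate move. If she cannot, then accepting her own target forces a large move. We do not need to know which case is more likely, since the firm gains in both. Each segment is an independent attempt at this construction.

### 3.2 Scalar and $\ell_1$ outcomes

**Proposition 3.** *Let $n\ge3$ and $k\le n$. For a scalar metric,*

$$\mathrm P_k\gtrsim\min\Big\{1,\frac{k}{\log n}\Big\}\,\mathrm P_n.$$

*For an $\ell_1$ metric,*

$$\mathrm P_k\gtrsim\min\Big\{\frac{k}{\log n},\sqrt{\frac{\log 2k}{\log n}}\Big\}\,\mathrm P_n.$$

**Remark (Behavioral robustness).** The proofs of Propositions 2 and 3 use only that a participant who can reach the acceptance region ends at some reachable accepted point. The guarantees therefore extend to individual costs and budgets, and to participants who fail to find the cheapest option.

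## 4 When personalization matters

### 4.1 Unequal reach

The first obstruction is the equal-revenue example from pricing. A demanding target moves a few people a long way, and an easy target moves many people a little.

**Proposition 4.** *For every $n$ there is a population on the real line, with cost $|x-x'|$ and a scalar outcome metric, such that $\mathrm P_n/\mathrm P_k\ge(\log n)/k$ for all $k$.*

### 4.2 Interfering targets

The second obstruction arises even when participants can all be moved by similar amounts. In some outcome spaces, every large set is close to almost every point. A classifier that accepts the targets of many participants then gives nearly everyone an easy alternative.

**Lemma 5.** *Let $(Y,d)$ be a finite metric space with diameter $D_Y$, and let $\bar d$ be the average distance over ordered pairs. Let $h,\alpha>0$. Suppose that every $S\subseteq Y$ with $|S|>\alpha|Y|$ satisfies*

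$$|\{y:d(y,S)>h\}|\le\alpha|Y|.$$

*Then for every $n\ge|Y|^2$ there is an instance with outcomes in $Y$ such that, for all $k$,*

$$\mathrm P_n\ge\bar d/2\qquad\text{and}\qquad \mathrm P_k\le h+2k\alpha D_Y.$$

Hypercubes and expander graphs yield the remaining lower bounds of Theorem 1.

### 4.3 Euclidean costs

Lemma 5 uses a finite feature space with a tailored cost. The need for polynomially many segments persists when participants move freely and pay Euclidean distance.

**Theorem 6.** *For every $\varepsilon>0$ there is $\kappa>0$ with the following property. For infinitely many $n$, there is a population of size $n$ whose feature space is an entire Euclidean space, with Euclidean cost and a continuous outcome metric, such that*

$$\mathrm P_k\le\varepsilon\,\mathrm P_n\qquad\text{for all }k\le n^{\kappa}.$$

The population lies in $\mathbb C^m$ and is invariant under a small rotation $x\mapsto e^{i\theta}x$. A personalizing firm moves each $x$ in the direction $ix$. If a shared classifier moved $x$ substantially in that direction, then rotating $x$ would bring it noticeably closer to the acceptance region. But in high dimension, almost all participants are at nearly the same distance from that region.

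## 5 When personalization adds little

The lower bounds all exploit a mismatch between what a move costs and how it is measured. An auditor concerned with the burden on participants would take $\operatorname{dist}=c$. In that case the size of the population plays no role.

**Proposition 7.** *Suppose that $x(u)=o_u$ for all $u$.*

1. *If $\operatorname{dist}=c$, then $\mathrm P_n\le16\,\mathrm P_1$. The constant cannot be replaced by one smaller than $4$.*
2. *If $\mathcal X=\mathbb R^m$, and $c$ and $\operatorname{dist}$ come from any two norms, then $\mathrm P_n\le2\,\mathrm P_1$.*

*For arbitrary current features, the two inequalities hold with constants $33$ and $5$.*

## 6 Discussion

In this model, a ban on personalization is a limited remedy. It reduces performative power by at most a logarithmic factor, and by at most a constant factor when power is measured by participants' costs. A cap on the number of segments has to be judged together with the outcome metric. A few segments recover a constant share of the power over any one statistic. Recovering the same share of the power over a whole histogram can take polynomially many.

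These conclusions concern what a firm is able to do. Like the personalized benchmark, Definition 1 allows arbitrary classifiers and a firm that can anticipate responses. The classifiers we construct are irregular, so a rule that limits both personalization and model complexity could have a much larger effect.

We leave two quantitative questions open. One is the exact order of the worst-case ratio for Euclidean costs on an unrestricted space when $k$ grows. The other is the best constant in Proposition 7(1).

## A Proofs

### A.1 Auxiliary results

The proofs of Propositions 2 and 3 share a normalization. Choose targets $t_u\in\mathcal X(u)$ so that the values $v_u=\operatorname{dist}(x(u),t_u)$ have mean at least $\mathrm P_n/2$. Rescale $\operatorname{dist}$ so that this mean is $2$. Then $\mathrm P_n\le4$ and $v_u\le2n$.

Call $u$ *relevant* if $v_u\ge1$. The relevant participants carry at least half of $\sum_uv_u$. Let $T$ be the set of targets. All acceptance regions in these two proofs are subsets of $T$. We write $B(y,r)$ for the closed $\operatorname{dist}$-ball.

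**Lemma 8 (Repetition).** *Let $A_1,\dots,A_k$ be independent copies of a random region $A$. If $\Pr[\Delta_u(A)\ge\delta]\ge q$, then*

$$\mathbb E\max_{j\le k}\Delta_u(A_j)\ge\tfrac12\,\delta\min\{1,kq\}.$$

*Moreover, $\mathrm P_k$ is at least the average of the left side over $u$.*

*Proof.* We have $1-(1-q)^k\ge1-e^{-kq}\ge\frac12\min\{1,kq\}$. The second claim holds because a supremum is at least an expectation. ∎

For a finite nonempty set $W$ of *landmarks* and a level $\lambda>0$, define

$$\nu(y,r)=|W\cap B(y,r)|,\qquad \rho(y)=\min\{r>0: r\,\nu(y,r)\ge\lambda\}.$$

The minimum exists because $r\,\nu(y,r)$ is nondecreasing and right-continuous, with limits $0$ and $\infty$.

**Lemma 9 (Local radius).** *The function $\rho$ is $1$-Lipschitz. If $0<b<b'$, $\nu(z,b)\ge1$ and $b\,\nu(z,b)\le\lambda\le b'\,\nu(z,b')$, then $\rho(z)\in[b,b']$.*

*Proof.* The inclusion $B(y,r)\subseteq B(y',r+\operatorname{dist}(y,y'))$ gives $\rho(y')\le\rho(y)+\operatorname{dist}(y,y')$. The bound $\rho(z)\le b'$ is immediate. For $r<b$ we have $r\,\nu(z,r)<b\,\nu(z,b)\le\lambda$, so $\rho(z)\ge b$. ∎

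### A.2 Proof of Proposition 2

The last sentence of the proposition follows from $N\le n$ and $D\le n\mathrm P_n$. Note also that $L\ge\log 8$, because $D\ge\mathrm P_n$.

Let $W$ be the set of centers of the $N$ covering balls. Every $x(u)$ is within $\mathrm P_n/64\le1/16$ of $W$.

**The random classifier.** Fix a parameter $s\ge1$. Make the following independent choices.

1. Draw $\lambda\in[1/16,\ e^L/16]$ with $\log\lambda$ uniform. This determines $\rho$.
2. Draw $\xi$ uniformly from $[1/2,2]$ and put $R(y)=\xi\rho(y)$. The function $R$ is $2$-Lipschitz.
3. Order $W$ uniformly at random.

For $y\in T$, let $w(y)$ be the first landmark in $B(y,R(y))$, and give $y$ the label

$$\big(w(y),\ \lfloor\log_2R(y)\rfloor\big).$$

If the ball contains no landmark, give $y$ a label of its own. Switch each label on independently with probability $p=e^{-s}/8$. Let $A$ consist of the targets whose label is on.

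Fix a relevant participant $u$. Write $z=x(u)$, $t=t_u$ and

$$a=\frac{v_u}{16},\qquad g=\log\frac{2\nu(z,2a)}{\nu(z,a)},\qquad \delta=\frac a{24}\min\Big\{1,\frac sg\Big\}.$$

Since $a\ge1/16$, we have $\nu(z,a)\ge1$. Also $g\ge\log2$. We will show that

$$\Pr[\Delta_u(A)\ge\delta]\ge\frac{g}{48L}\qquad\text{or}\qquad \Pr[\Delta_u(A)\ge a]\ge\frac{p\,g}{48L}.\tag{1}$$

**Step 1: The level matches the participant.** We have $a\,\nu(z,a)\ge1/16$. Since $v_u\le D\le4D/\mathrm P_n$, we also have

$$2a\,\nu(z,2a)\le\frac{v_uN}{8}\le\frac{e^L}{16}.$$

The interval $[a\,\nu(z,a),\,2a\,\nu(z,2a)]$ therefore lies in the range of $\lambda$. Its logarithmic length is $g$, so $g\le L$. By Lemma 9, $\rho(z)\in[a,2a]$ with probability at least $g/L$.

**Step 2: The radius avoids rapid growth.** Call $r$ *good* if $r\in[a+3\delta,\,2a-3\delta]$ and

$$\nu(z,r+3\delta)\le e^s\,\nu(z,r-3\delta).$$

The function $f(r)=\log\nu(z,r)$ is nondecreasing on $[a,2a]$. Hence

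$$\int_{a+3\delta}^{2a-3\delta}\big(f(r+3\delta)-f(r-3\delta)\big)\,dr\le6\delta\big(f(2a)-f(a)\big)\le6\delta g.$$

By Markov's inequality, the points of $[a,2a]$ that are not good have measure at most $6\delta+6\delta g/s\le a/2$.

Given any $\lambda$ with $\rho(z)\in[a,2a]$, the radius $R(z)$ has density at least $1/(3a)$ throughout $[a,2a]$. It is therefore good with conditional probability at least $1/6$.

**Step 3: Nearby targets are rejected.** Condition on $\lambda$ and $\xi$ such that $r=R(z)$ is good. For $y\in T\cap B(z,\delta)$, the Lipschitz bound gives

$$B(z,r-3\delta)\subseteq B(y,R(y))\subseteq B(z,r+3\delta).$$

Let $\nu_-\ge1$ and $\nu_+$ be the numbers of landmarks in the inner and outer ball. The landmark $w(y)$ lies in the outer ball and comes no later than the first landmark of the inner ball. The expected number of landmarks with these two properties is

$$1+\frac{\nu_+-\nu_-}{\nu_-+1}\le\frac{\nu_+}{\nu_-}\le e^s.$$

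With probability at least $1/2$, there are at most $2e^s$ of them.

The radii $R(y)$ lie in $[r-2\delta,r+2\delta]$, whose endpoints have ratio less than $2$. So the second coordinate of the label takes at most two values, and at most $4e^s$ labels occur in $T\cap B(z,\delta)$. By a union bound, all of them are off with probability at least $1/2$.

Let $E$ be the event that $R(z)$ is good and $A\cap B(z,\delta)=\emptyset$. Steps 1 to 3 give

$$\Pr[E]\ge\frac{g}{24L}.$$

**Step 4: The participant's target has a separate label.** Suppose that $R(z)$ is good and let $y\in T\cap B(z,a)$. Then $y\ne t$ and $R(y)\le4a$.

If $y$ and $t$ had the same label, their common landmark would be within $5a$ of $z$. Since $\operatorname{dist}(z,t)=16a$, this would force $R(t)\ge11a>2R(y)$. The second coordinates of the labels would then differ, a contradiction.

**Step 5: The two cases.** Let $E'$ be the event that $A\cap\mathcal X(u)\cap B(z,a)$ is nonempty.

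On $E\cap E'$, the participant can reach $A$ and so ends in $A$. Since $A$ avoids $B(z,\delta)$, we have $\Delta_u(A)\ge\delta$.

The event $E\setminus E'$ is determined by $\lambda$, $\xi$, the order, and the states of the labels occurring in $T\cap B(z,a)$. By Step 4, conditionally on this event, $t$ is accepted with probability $p$. When that happens, the participant ends in $A\cap\mathcal X(u)$, which avoids $B(z,a)$. Hence $\Delta_u(A)\ge a$.

One of $E\cap E'$ and $E\setminus E'$ has probability at least $g/(48L)$. This proves (1).

**Step 6: Using $k$ segments.** By (1) and Lemma 8,

$$\mathbb E\max_{j\le k}\Delta_u(A_j)\gtrsim v_u\min\bigg\{\min\Big\{1,\frac sg\Big\}\min\Big\{1,\frac{kg}L\Big\},\ \ \min\Big\{1,\frac{e^{-s}kg}{L}\Big\}\bigg\}.\tag{2}$$

Split the relevant participants into two groups according to their value of $g$, which does not depend on $s$.

*Participants with $kg\le L$.* Take $s=1$. Since $g\ge\log2$, both entries of the outer minimum in (2) are $\gtrsim k/L$.

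*Participants with $kg>L$.* Take $s=1+\frac14\log(kL)$. Since $g\le L$, the first entry is at least $\min\{1,s/L\}$. Multiplying $kg>L$ by $kg\ge k\log2$ gives $kg\gtrsim\sqrt{kL}\gtrsim e^{2s}$. Thus $e^{-s}kg\gtrsim e^s\ge s$, and the second entry is also $\gtrsim\min\{1,s/L\}$.

One of the groups carries at least a quarter of $\sum_uv_u$. Use its value of $s$ and average (2) over the participants. Since $1+\frac14\log(kL)\asymp\log(2kL)$, the proposition follows. ∎

### A.3 Proof of Proposition 3

**Scalar outcomes.** Group the relevant participants by the integer $j$ with $2^j\le v_u<2^{j+1}$. There are at most $1+\log_2(2n)$ groups. For group $j$, draw $\theta$ uniformly from $[0,3]$ and accept a target $y$ if

$$2^{-j}\varphi(y)\in\theta+[0,\tfrac12]+3\mathbb Z.$$

The target of a participant in this group is accepted with probability $1/6$. The number $2^{-j}\varphi(x(u))$ differs from $2^{-j}\varphi(t_u)$ by an amount in $[1,2)$. So when the target is accepted, $2^{-j}\varphi(x(u))$ is at distance at least $1/2$ from the displayed set, and $\Delta_u\ge2^{j-1}\ge v_u/4$.

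Each group thus has a classifier that recovers at least $1/24$ of its total value. Use one segment for each of the $k$ most valuable groups, or for every group if there are fewer than $k$.

**Outcomes in $\ell_1$.** Identify points with their images under $\varphi$. Let $W$ be the set of all $x(u)$ and $t_u$, so $|W|\le2n$. We use the following result.

> **Theorem** (Chang, Naor and Ren [2024, Theorem 3], for counting measure on a subset of $\ell_1$). There is a universal $\beta>0$ such that, for every finite $W\subset\ell_1$ and $\tau>0$, there is a random nonempty $Z\subseteq W$ with the following property. For all $0<\sigma\le1/2$ and all $z,t\in W$ with $\operatorname{dist}(z,t)\ge\tau$,
> $$\Pr\big[t\in Z\text{ and }\operatorname{dist}(z,Z)\ge\sigma\beta\tau\big]\gtrsim\Big(\frac{\nu(z,19\beta\tau)}{\nu(z,\beta\tau)}\Big)^{-\sigma^2}.$$

Their theorem concerns quasisymmetrically Hilbertian spaces. It covers $\ell_1$ with parameters $(1/4,1/2)$, because the square root of the $\ell_1$ metric embeds isometrically in Hilbert space.

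Put $L=\log(76n^2)$ and draw $\lambda\in[\beta,\beta e^L]$ with $\log\lambda$ uniform. Independently for each integer $j$, let $Z_j=W$ with probability $1/2$, and otherwise draw $Z_j$ from the theorem with $\tau=2^j$. Accept a target $y$ if and only if

$$y\in Z_j\quad\text{for every }j\text{ with }\ \tfrac12\beta2^j\le\rho(y)\le20\,\beta2^j.\tag{3}$$

Each target is tested against at most six indices.

Fix a relevant participant and write $z=x(u)$, $t=t_u$. Let $2^j\le v_u<2^{j+1}$, and put

$$b=\beta2^j,\qquad g=\log\frac{19\,\nu(z,19b)}{\nu(z,b)}.$$

The interval $[b\,\nu(z,b),\,19b\,\nu(z,19b)]$ lies in the range of $\lambda$. Hence $1<g\le L$, and by Lemma 9 we have $\rho(z)\in[b,19b]$ with probability at least $g/L$. Condition on such a $\lambda$.

For any $0<\sigma\le1/2$, with probability $\gtrsim e^{-\sigma^2g}$ we have $t\in Z_j$ and $\operatorname{dist}(z,Z_j)\ge\sigma b$. Independently, with probability at least $2^{-6}$, all other sets against which $t$ is tested equal $W$. Suppose both events occur. Then $t$ is accepted.

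A target $y$ with $\operatorname{dist}(y,z)<\sigma b$ has $\rho(y)\in[b/2,20b]$. It is therefore tested against $Z_j$ in (3), and it is rejected. Consequently

$$\Pr[\Delta_u(A)\ge\sigma b]\gtrsim\frac gL\,e^{-\sigma^2g}.$$

By Lemma 8,

$$\mathbb E\max_{i\le k}\Delta_u(A_i)\gtrsim v_u\,\sigma\min\Big\{1,\frac{kg}{L}e^{-\sigma^2g}\Big\}.\tag{4}$$

The distribution of $A$ does not depend on $\sigma$, so we may choose $\sigma$ separately for each participant.

If $kg\le L$, take $\sigma=1/(2\sqrt g)$. Then (4) is $\gtrsim v_uk\sqrt g/L\ge v_uk/L$.

If $kg>L$, put $s=1+\log(kg/L)$ and take $\sigma=\frac12\min\{1,\sqrt{s/g}\}$. The minimum in (4) is then at least $1/e$. As a function of $g\in[L/k,L]$, the ratio $s/g$ is decreasing, so it is at least $(1+\log k)/L$. This number is at most $1$ because $k\le n$. Thus (4) is $\gtrsim v_u\sqrt{\log(2k)/L}$.

Averaging over the participants completes the proof. ∎

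### A.4 Proof of Proposition 4

Place participant $i\in\{1,\dots,n\}$ at $o_i=x(i)=-i/(n+1)$. Her rightmost reachable point is $r_i=1-i/(n+1)>0$. Choose a continuous nondecreasing $\varphi$ that vanishes on $(-\infty,0]$ and satisfies $\varphi(r_i)=1/i$. Then

$$\mathrm P_n=\frac1n\sum_{i=1}^n\frac1i\ge\frac{\log n}{n}.$$

Under any classifier, all participants who end at a positive point end at the same one, namely the smallest positive accepted point $\theta$. Let $i$ be the largest index with $\theta\le r_i$. At most $i$ participants can reach $\theta$, and each contributes $\varphi(\theta)\le1/i$. Everybody else contributes zero.

One classifier therefore produces a total change of at most $1$, and $\mathrm P_k\le k/n$. ∎

### A.5 Proof of Lemma 5

Distribute the participants as evenly as possible over the ordered pairs in $Y^2$, and let $(y_u,w_u)$ be the pair of $u$. Each pair receives a share of the population between $\frac12|Y|^{-2}$ and $2|Y|^{-2}$.

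Let $\mathcal X$ be the disjoint union of $\mathcal U$ and $Y$, with $o_u=x(u)=u$. Define $\varphi(u)=y_u$ on $\mathcal U$ and $\varphi(y)=y$ on $Y$, and set $\operatorname{dist}(x,x')=d(\varphi(x),\varphi(x'))$. Define symmetric costs by

- $c(u,y)=3/4$ if $d(y_u,y)\le h$,
- $c(u,w_u)=1$ if $d(y_u,w_u)>h$,
- $c=3/2$ for all other pairs of distinct points.

All nonzero costs lie in $[3/4,3/2]$, so $c$ is a metric. Each $u$ can reach $w_u$, which gives $\mathrm P_n\ge\bar d/2$.

Fix a region $A$ and put $S=A\cap Y$. If $\Delta_u(A)>h$, then $u$ has moved to $w_u$ at cost $1$ and had no cheaper accepted point. Hence $w_u\in S$ and $d(y_u,S)>h$. By hypothesis, at most an $\alpha$ fraction of the pairs satisfy both conditions. So at most a $2\alpha$ fraction of the participants do.

With $k$ classifiers, all but a $2k\alpha$ fraction of the participants change by at most $h$. The others change by at most $D_Y$. ∎

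### A.6 Proof of Theorem 1

The upper bounds are Proposition 2, with $L=\log(8n^2)$, and Proposition 3.

For the lower bounds we may assume that $n$ is large, because $G\ge1$. Scalar metrics belong to all three classes, so Proposition 4 supplies the term $(\log n)/k$ in each case. This settles the scalar case.

**Arbitrary metrics.** There is $\eta>0$ such that, for every large even number of vertices, some $3$-regular graph has the following property: adding its neighbors enlarges any set of at most half the vertices by a factor of at least $1+\eta$ [see Hoory et al., 2006]. Let $Y$ be such a graph with $\sqrt n/2\le|Y|\le\sqrt n$, equipped with its path metric.

Bounded degree and expansion give $\bar d\asymp D_Y\asymp\log n$. Two sets of density greater than $\alpha$ each grow to more than half of $Y$ within $O(\log(2/\alpha))$ steps. So the hypothesis of Lemma 5 holds with $h\lesssim\log(2/\alpha)$. Taking $\alpha=1/(2kD_Y)$ gives

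$$\frac{\mathrm P_n}{\mathrm P_k}\gtrsim\frac{\log n}{\log(2k\log n)}.$$

**Outcomes in $\ell_1$.** Let $Y=\{0,1\}^m$ with the Hamming metric and $m=\lfloor\log_4n\rfloor$. Then $\bar d=m/2$ and $D_Y=m$.

By the bounded differences inequality, $d(\cdot,S)$ deviates from its mean by at least $r$ in a given direction with probability at most $e^{-2r^2/m}$. If $S$ has density greater than $\alpha$, the mean is therefore at most $\sqrt{(m/2)\log(1/\alpha)}$. The upper tail then shows that the hypothesis of Lemma 5 holds with $h=\sqrt{2m\log(1/\alpha)}$. Taking $\alpha=1/(2km)$ gives

$$\frac{\mathrm P_n}{\mathrm P_k}\gtrsim\sqrt{\frac{\log n}{\log(2k\log n)}}.$$

If $k\ge\sqrt{\log n}$, then $\log(2k\log n)\le3\log 2k$, and this is the required bound. For smaller $k$, the term $(\log n)/k$ already dominates.

Finally, the examples can be given strictly positive distances. Add a small multiple of $x$ to $\varphi$ in Proposition 4, and a small multiple of the discrete metric to $\operatorname{dist}$ in Lemma 5. This preserves the class of the metric, leaves all responses unchanged, and changes the powers arbitrarily little. ∎

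### A.7 Proof of Theorem 6

**The metric.** Let $\mathcal X=\mathbb C^m$, with $\langle x,y\rangle=\sum_jx_j\overline{y_j}$ and $c(x,y)=\|x-y\|$. Put

$$Q(x,y)=\|x\|^2+\|y\|^2-2\langle x,y\rangle,\qquad \operatorname{dist}(x,y)=|Q(x,y)|^{1/2}.$$

This is a form of the Heisenberg gauge [Cygan, 1981]. Its use here was suggested by the comparison of vertical and horizontal variation in the Heisenberg group [Naor and Young, 2018].

The real part of $Q(x,y)$ is $\|x-y\|^2$ and its imaginary part is $-2\operatorname{Im}\langle x,y\rangle$. So $\operatorname{dist}$ is symmetric, continuous, and at least $\|x-y\|$. The identity

$$Q(x,w)=Q(x,y)+Q(y,w)+2\langle x-y,\,y-w\rangle$$

and the Cauchy–Schwarz inequality give the triangle inequality.

**The population.** Fix an integer $r\ge3$. Place one participant at every $x$ whose coordinates are each $r/\sqrt m$ times an $r^3$-th root of unity. Let the current features equal the original ones. Then $n=r^{3m}$ and $\|x\|=r$.

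The point $x+ix/r$ is reachable from $x$, and $\operatorname{Im}\langle x+ix/r,\,x\rangle=r$. Hence

$$\mathrm P_n\ge\sqrt{2r}.$$

Every reachable point $y$ satisfies $|\operatorname{Im}\langle y,x\rangle|=|\operatorname{Im}\langle y-x,x\rangle|\le r$. So no participant can change by more than $\sqrt{1+2r}$.

**The distance to acceptance concentrates.** Under the empty region nobody moves. Fix a nonempty region $A$ and let $F(x)=\inf_{y\in A}\|x-y\|$, a $1$-Lipschitz function.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$ and let $\Phi$ be the normal distribution function. Define

$$V_j=\frac r{\sqrt m}\,e^{2\pi i\Phi(\zeta_j)}.$$

The map $\zeta\mapsto V$ is $r\sqrt{2\pi/m}$-Lipschitz. Gaussian concentration [Ledoux, 2001] states that a $K$-Lipschitz function of $\zeta$ deviates from its mean by more than $b$ with probability at most $2e^{-b^2/(2K^2)}$. With $\mu=\mathbb EF(V)$, we obtain

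$$\Pr\big[|F(V)-\mu|>r^{-2}\big]\le\eta:=2\exp\Big(-\frac{m}{4\pi r^6}\Big).$$

Rounding each coordinate of $V$ to the nearest permitted value yields a uniformly random participant, and moves $V$ by at most $\pi/r^2$. So $|F(x)-\mu|\le5/r^2$ for all but an $\eta$ fraction of the participants.

The population is invariant under multiplication by $e^{i\theta}$, where $\theta=2\pi/r^2$. Thus all but a $3\eta$ fraction of the participants satisfy

$$F(e^{\pm i\theta}x)\ge F(x)-10/r^2\qquad\text{for both signs.}\tag{5}$$

**Participants satisfying (5) change little.** Suppose that such an $x$ moves to $y\in A$. Then $\|y-x\|=F(x)\le1$, and (5) gives

$$\|y-e^{\pm i\theta}x\|^2\ge\|y-x\|^2-20/r^2.$$

On the other hand,

$$\|y-e^{\pm i\theta}x\|^2=\|y-x\|^2+2(1-\cos\theta)\operatorname{Re}\langle y,x\rangle\mp2\sin\theta\,\operatorname{Im}\langle y,x\rangle.$$

Choose the sign that makes the last term nonpositive. Since $2(1-\cos\theta)\le\theta^2$ and $|\langle y,x\rangle|\le r(r+1)$,

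$$2\sin\theta\,|\operatorname{Im}\langle y,x\rangle|\le\theta^2r(r+1)+\frac{20}{r^2}\le\frac{80}{r^2}.$$

As $\sin\theta\ge2\theta/\pi=4/r^2$, we get $|\operatorname{Im}\langle y,x\rangle|\le10$. Hence $\operatorname{dist}(x,y)\le\sqrt{21}<5$.

**Conclusion.** A union bound over $k$ classifiers gives

$$\mathrm P_k\le5+3k\eta\sqrt{1+2r}.$$

Let $\kappa=1/(24\pi r^6\log r)$, so that $n^\kappa=\exp(m/(8\pi r^6))$. For all large $m$ and all $k\le n^\kappa$, we have $\mathrm P_k\le6$. Choosing $r$ with $6/\sqrt{2r}\le\varepsilon$ proves the theorem. ∎

### A.8 Proof of Proposition 7

**Part 1, upper bound.** Choose arbitrary targets $t_u\in\mathcal X(u)$ and put $v_u=c(o_u,t_u)\le1$. It suffices to show that the mean of the $v_u$ is at most $16\,\mathrm P_1$.

Form a graph on the finite set of all $o_u$ and $t_u$, joining two points when their cost is at most $1/2$. We claim that each component $K$ has nonempty subsets $A_K$ and $A'_K$ such that every point of $K$ is within cost $1$ of each of them, and

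$$c(A_K,A'_K)\ge\min\{\operatorname{diam}K,\ 1/4\}.$$

If $\operatorname{diam}K\le1$, take the two endpoints of a diameter as singletons. Otherwise, let $A_K$ be a maximal subset of $K$ with pairwise costs greater than $1$, and let

$$A'_K=\{y\in K:c(y,A_K)\ge1/4\}.$$

By maximality, every point of $K$ is within cost $1$ of $A_K$. Now let $x\in K\setminus A'_K$, so that $c(x,a)<1/4$ for some $a\in A_K$. Since $\operatorname{diam}K>1$, some path from $a$ leaves the open ball of radius $1/4$ around $a$. Its first point $y$ outside that ball has $1/4\le c(a,y)<3/4$. It is then at cost more than $1/4$ from every other point of $A_K$. Hence $y\in A'_K$ and $c(x,y)<1$, which proves the claim.

Let $A=\bigcup_KA_K$ and $A'=\bigcup_KA'_K$. Every participant can reach both regions. If $o_u\in K$, then $\Delta_u(A)\ge\min\{c(o_u,A_K),1/2\}$, and likewise for $A'$. If also $t_u\in K$, it follows that

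$$\Delta_u(A)+\Delta_u(A')\ge\min\{\operatorname{diam}K,\ 1/4\}\ge v_u/4.$$

These participants therefore contribute at most $8\,\mathrm P_1$ to the mean of the $v_u$.

For the remaining participants, accept each whole component independently with probability $1/2$. With probability $1/4$, the component of $t_u$ is accepted and that of $o_u$ is rejected. In that case $\Delta_u>1/2\ge v_u/2$. So these participants also contribute at most $8\,\mathrm P_1$.

**Part 1, lower bound.** Let $\mathcal X$ consist of the ordered pairs $(i,j)$ of distinct elements of $\{1,\dots,m\}$, with one participant at each point. Fix $0<\varepsilon<1$. Distinct points with the same first coordinate have cost $\varepsilon$. The points $(i,j)$ and $(j,i)$ have cost $1$. All other pairs of distinct points have cost $1+\varepsilon$. This is a metric, and $\mathrm P_n=1$.

Given $A$, let $S$ be the set of first coordinates of its points. Participant $(i,j)$ changes by more than $\varepsilon$ only if $i\notin S$ and $j\in S$. There are at most $m^2/4$ such pairs, so

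$$\mathrm P_1\le\varepsilon+\frac{m}{4(m-1)}.$$

Let $m\to\infty$ and $\varepsilon\to0$.

**Part 2.** Choose $e$ maximizing $\operatorname{dist}(0,e)$ subject to $c(0,e)\le1$. The maximum equals $\mathrm P_n$. Let $\psi$ be a linear functional with $\psi(e)=\mathrm P_n$ and $|\psi(x)|\le\operatorname{dist}(0,x)$ for all $x$. Draw $\theta$ uniformly from $[0,2\mathrm P_n]$ and accept

$$A=\{x:\psi(x)\in\theta+2\mathrm P_n\mathbb Z\}.$$

Every participant can reach $A$ by moving along $\pm e$. Wherever she ends, her change is at least the distance from $\psi(o_u)$ to $\theta+2\mathrm P_n\mathbb Z$. This distance has mean $\mathrm P_n/2$.

**Arbitrary current features.** Let $\mathrm P^\circ_k$ denote power measured from the original features, and suppose $\mathrm P^\circ_n\le C\,\mathrm P^\circ_1$. Let $b$ be the mean of $\operatorname{dist}(x(u),o_u)$. The empty region shows that $b\le\mathrm P_1$. By the triangle inequality, $|\mathrm P_k-\mathrm P^\circ_k|\le b$ for every $k$. Therefore

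$$\mathrm P_n\le C(\mathrm P_1+b)+b\le(2C+1)\,\mathrm P_1.$$

Taking $C=16$ and $C=2$ gives the stated constants. ∎
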